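# A predictor-corrector interior-point algorithm with local steps for $P_*(\kappa)$-weighted horizontal linear complementarity problems of given width

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a deterministic interior-point algorithm (IPA) for the $P_*(\kappa)$-weighted horizontal linear complementarity problem (WHLCP) in dimension $n$. It accepts any nonnegative weight vector and any strictly feasible starting point, and it does not need to know $\kappa$. For an arbitrary $P_*(\kappa)$-pair it finds an $\varepsilon$-solution in $O(\sqrt{(1+\kappa)n}\,L)$ steps, where $L$ is logarithmic in the dimension, the accuracy and the range of the initial products and weights. The main result applies when the linear constraints are supplied with a balanced decomposition of width $\tau$, which covers banded, small-treewidth and low-rank structure. The algorithm then uses $\widetilde O(\sqrt{1+\kappa}\,n\tau^{3/2}L)$ operations in exact real arithmetic. This is the work of $\widetilde O(\sqrt{(1+\kappa)\tau}\,L)$ passes over $n\tau$ numbers, and it is nearly linear in $n$ for bounded width.

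**Keywords:** interior-point algorithm, $P_*(\kappa)$-weighted horizontal linear complementarity problem, potential reduction, treewidth, complexity analysis

**Mathematics Subject Classification:** 90C33, 90C51

## 1 Introduction

Weighted complementarity problems were introduced by Potra [17] as a common model for market equilibria and weighted centering. Given $Q,R\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $\omega\in\mathbb R^n_+$, the WHLCP asks for $(x,s)$ with

$$Qx+Rs=b,\qquad xs=\omega,\qquad (x,s)\ge0. \tag{1.1}$$

A feasible pair with $\|xs-\omega\|\le\varepsilon$ is an $\varepsilon$-solution. The case $R=-I$, $\omega=0$ is the linear complementarity problem (LCP).

Kojima et al. [14] introduced the class $P_*(\kappa)$ and an IPA whose complexity is linear in $1+\kappa$. Potra [18] obtained the same dependence for weighted problems. For monotone weighted problems, E.-Nagy et al. [9] reach the classical order $\sqrt n$ from any strictly feasible point. For $P_*(\kappa)$-WHLCP with a starting point satisfying $x^0s^0\ge\omega>0$, Chi, Gan, Cheng and Chen [5, Theorem 3.14] state an iteration bound of order

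$$(1+\kappa)\varrho\sqrt n,\qquad \varrho:=\max(x^0s^0)/\min\omega,$$

times a logarithm. Recently, Ma, Végh and Vladu [16] obtained a square-root dependence on $\kappa$ for the LCP, with a larger power of $n$. In another direction, E.-Nagy and Végh [10] reduce $\kappa$ by rescaling.

Each iteration of these methods updates all the variables. Their bounds therefore give at least $n^{3/2}$ operations, even for tridiagonal data. For linear optimization (LO) of treewidth $\tau$, Dong, Lee and Ye [8] removed this loss with a randomized algorithm using $\widetilde O(n\tau^2)$ operations per digit. Gu and Song [11] improved this to $\widetilde O(n\tau^{(\omega_0+1)/2})$, where $\omega_0$ is the exponent of matrix multiplication. Both rely on convexity.

We remove the same loss for $P_*(\kappa)$-WHLCP, with a square-root dependence on $\kappa$. Put

$$\Omega:=\max\{\max(x^0s^0),\max\omega\},\qquad L:=\log\frac{2n\Omega}{\min\{\varepsilon,\min(x^0s^0)\}}. \tag{1.2}$$

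**Table 1:** Complexity bounds without logarithmic factors

| Algorithm | Problem | Iterations, general data | Operations, bounded width |
|---|---|---|---|
| [5] | $P_*(\kappa)$-WHLCP, $x^0s^0\ge\omega>0$ | $(1+\kappa)\varrho\sqrt n$ | $(1+\kappa)\varrho n^{3/2}$ |
| [9] | monotone weighted LCP | $\sqrt n$ | $n^{3/2}$ |
| [16] | $P_*(\kappa)$-LCP | $\min\{(1+\kappa)\sqrt n,\sqrt{1+\kappa}\,n^{9/8}\}$ | $\min\{(1+\kappa)n^{3/2},\sqrt{1+\kappa}\,n^{17/8}\}$ |
| Algorithm 1 | $P_*(\kappa)$-WHLCP, $\omega\ge0$ | $\sqrt{(1+\kappa)n}$ | $\sqrt{1+\kappa}\,n$ |

Given any strictly feasible starting point, Theorem 3.11 yields the following.

i) With a balanced decomposition of width $\tau$ (Definition 2.1), the algorithm uses $\widetilde O(\sqrt{1+\kappa}\,n\tau^{3/2}L)$ operations. Measured in passes over $n\tau$ numbers, the factor $(1+\kappa)\varrho\sqrt n$ of [5] becomes $\sqrt{(1+\kappa)\tau}$, up to logarithms.

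ii) Every pair has a balanced decomposition of width $n$, for which the algorithm takes $O(\sqrt{(1+\kappa)n}\,L)$ steps. The condition $x^0s^0\ge\omega>0$ is not needed. When it holds, $\varrho$ enters only through the logarithm $L$.

iii) For LO with a given tree decomposition, the bound is $\widetilde O(n\tau^{3/2}L)$ and the algorithm is deterministic. The bound of [11], the best that we know of, reaches this exponent only if $\omega_0=2$. For dense LO, faster methods are known [6].

Several ingredients come from earlier work. We use potential reduction [14] and targets for $\sqrt{xs}$ [13]. Charging updates to the decrease of a potential appears in [2], and taking many cheap steps with outdated gradients is central to [4]. Storing the iterate implicitly on a tree follows [8], and our matrix updates follow [15, 19]. What we add is an estimate for $P_*(\kappa)$-pairs that tolerates a constant error in every coordinate (Lemma 3.3), and a merit function that also pays for moving information through the tree.

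Section 2 describes the algorithm and Section 3 analyzes it. Section 4 constructs decompositions for two classes of problems.

**Conventions** Products, square roots and maxima of vectors are componentwise, $e$ is the all-ones vector, and $\|\cdot\|$ is the 2-norm. The symbol $\widetilde O$ hides powers of $\log 2n$ only. Operations are exact arithmetic operations, comparisons and square roots. We use the fact that multiplication, inversion and rank-revealing elimination of $m\times m$ matrices take $O(m^{5/2})$ operations [7, 12].

## 2 A predictor-corrector IPA with local steps for $P_*(\kappa)$-WHLCP

### 2.1 $P_*(\kappa)$-pairs and their width

We assume that $(Q,R)$ is a $P_*(\kappa)$-pair. This means that $Q\Delta x+R\Delta s=0$ implies

$$(1+4\kappa)\sum_{\Delta x_i\Delta s_i>0}\Delta x_i\Delta s_i+\sum_{\Delta x_i\Delta s_i<0}\Delta x_i\Delta s_i\ge0. \tag{2.1}$$

We also assume that a point $(x^0,s^0)$ of $\mathcal F^+:=\{(x,s)>0:Qx+Rs=b\}$ is given.

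**Definition 2.1.** A *decomposition of width $\tau$* of $(Q,R)$ is a rooted tree with $N$ leaves, all at depth $h\ge1$, whose inner nodes have one or two children. It carries the following data.

- The leaves partition $\{1,\dots,n\}$ into nonempty sets $I_u$ of size at most $\tau$. For a leaf $u$, put $\zeta_u:=(\Delta x_i,\Delta s_i)_{i\in I_u}$.
- Each inner node $u$ has a vector $\zeta_u$ of at most $\tau$ auxiliary variables. It also has at most $\tau$ homogeneous linear equations in $\zeta_u$ and the vectors $\zeta_c$ of its children.

We require that $Q\Delta x+R\Delta s=0$ holds exactly when $(\Delta x,\Delta s)$ extends to a solution of all these equations. The decomposition is *balanced* if $h=O(\log2n)$ and $N=O(hn/\tau)$.

Every pair has the *trivial decomposition*, with $N=h=1$ and $\tau=n$, whose root holds the equations $Q\Delta x+R\Delta s=0$. For an inner node $u$, we write $I_u$ for the set of all indices below it, and $c$ ranges over its children.

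### 2.2 Targets and potential function

Let $\sigma_0:=\min\sqrt{x^0s^0}$ and $k_1:=\lceil\log_2(\sqrt\Omega/\sigma_0)\rceil$. Put $\sigma_{k+1}:=2\sigma_k$ for $k<k_1$ and $\sigma_{k+1}:=\sigma_k/2$ for $k\ge k_1$. The targets for $\sqrt{xs}$ are

$$v^k:=\max\{\sqrt{x^0s^0},\sigma_ke\}\quad(k\le k_1),\qquad v^k:=\max\{\sqrt\omega,\sigma_ke\}\quad(k\ge k_1). \tag{2.2}$$

The two formulas agree at $k_1$, because $\sqrt\Omega\le\sigma_{k_1}<2\sqrt\Omega$.

A *stage* moves from one target to the next. Its input is a point $(x^\circ,s^\circ)\in\mathcal F^+$, a target $v^+$ and a tolerance $\beta>0$. With $v^\circ:=\sqrt{x^\circ s^\circ}$, these must satisfy

$$\min v^\circ\ge2\beta,\qquad\min v^+\ge2\beta,\qquad\|v^+-v^\circ\|_\infty\le13\beta. \tag{2.3}$$

Put $a:=(v^+-v^\circ)/(13\beta)$, so that $\|a\|_\infty\le1$. A path parameter $t$ will run from $0$ to $13$, and each index receives its own copy of it. Thus we work with vectors $z\in\mathbb R^{3n}$ with blocks $z_i=(x_i,s_i,t_i)$. We start at $z^\circ=(x^\circ,s^\circ,0)$ and move in the subspace

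$$\mathcal S:=\{\Delta\in\mathbb R^{3n}:Q\Delta x+R\Delta s=0,\ \Delta t_1=\dots=\Delta t_n\}.$$

The proximity measure and the neighbourhood of block $i$ are

$$\delta_i(z_i):=\frac{\sqrt{x_is_i}-v_i^\circ}{\beta}-a_it_i,\qquad\mathcal N_i:=\{z_i:x_i,s_i>0,\ 0\le t_i\le13,\ |\delta_i(z_i)|<1\}.$$

By (2.3), $\sqrt{x_is_i}>\beta$ on $\mathcal N_i$. For $\nu>0$, define the potential function

$$\Psi(z):=-\nu t_1+\sum_{i=1}^n\psi(\delta_i(z_i)),\qquad\psi(\delta):=-|\delta|-\log(1-|\delta|).$$

Here $\psi\ge0$, $\psi'(\delta)=\delta/(1-|\delta|)$ and $\psi''(\delta)=(1-|\delta|)^{-2}$. Finally, put

$$D_i(z_i):=\frac1{1-|\delta_i|}\operatorname{diag}\Big(\frac1\beta\sqrt{\frac{s_i}{x_i}},\ \frac1\beta\sqrt{\frac{x_i}{s_i}},\ 1\Big),\qquad q_i:=\Big(\frac12,\frac12,-a_i\Big)^T,$$

and let $D(z)$ be the diagonal matrix with blocks $D_i(z_i)$. Differentiation gives

$$\nabla(\psi\circ\delta_i)=\delta_iD_iq_i. \tag{2.4}$$

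### 2.3 Local search directions

We first bring the decomposition into a normal form.

**Lemma 2.2.** *In $O(hN\tau^{5/2})$ operations one can compute, for each inner node $u$, matrices $B_u,C_u$ with $O(\tau)$ rows and columns such that the following hold. The matrix $\binom{B_u}{C_u}$ has full row rank, and $B_u$ is empty at the root. Moreover, define*

$$\xi_u:=(\Delta_i)_{i\in I_u}\ \text{ at leaves},\qquad\eta_u:=(\xi_c)_c,\quad\xi_u:=B_u\eta_u\ \text{ at inner nodes}.$$

*Then $\Delta\in\mathcal S$ if and only if $C_u\eta_u=0$ for all inner nodes $u$.*

*Proof.* Append the variables $\Delta t_i$ to the vectors $\zeta_u$ of the leaves. Give each inner node one more variable, and equate it with the copies of $\Delta t$ held by its children. The enlarged systems have size $O(\tau)$ and describe $\mathcal S$.

We work upwards and maintain the following statement. The systems in the subtree of $u$ are solvable exactly when the equations $C\eta=0$ in that subtree hold. In that case the possible values of $\zeta_u$ form the set $F_u\xi_u+\mathcal K_u$, for a matrix $F_u$ and a subspace $\mathcal K_u$. At a leaf, take $F_u=I$ and $\mathcal K_u=0$.

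At an inner node, eliminating the vectors $\zeta_c$ leaves a linear relation between $\eta_u$ and $\zeta_u$. Write it as

$$C_u\eta_u=0,\qquad\zeta_u\in F\eta_u+\mathcal K_u,$$

with $C_u$ of full row rank. Let $B_u$ be a maximal set of rows of $F$ that are independent modulo the rows of $C_u$. Then $F=F_uB_u$ on $\ker C_u$ for some $F_u$, and $\dim\xi_u\le\dim\zeta_u$. At the root, discard $B_u$. There are at most $hN$ inner nodes, and each needs a bounded number of eliminations of order $O(\tau)$. □

For $y\in\mathbb R^{3n}$, let $y|_u$ be obtained by setting the blocks outside $I_u$ to zero. Let $\mathcal S_u$ be the space of vectors supported on $I_u$ that satisfy the equations $C\eta=0$ in the subtree of $u$. Let $\mathcal S_u^0$ be its subspace on which $\xi_u=0$. Then $\mathcal S_u^0=0$ at a leaf, $\mathcal S_u^0=\mathcal S_u=\mathcal S$ at the root, and

$$\bigoplus_c\mathcal S_c^0\subseteq\mathcal S_u^0\subseteq\mathcal S_u\subseteq\bigoplus_c\mathcal S_c .$$

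Given a positive diagonal matrix $W$, we use the inner product $\langle y,y'\rangle_W:=(Wy)^TWy'$. With $\ominus$ denoting the orthogonal complement in this inner product, define

$$\mathcal U_u:=\mathcal S_u\ominus\mathcal S_u^0,\qquad\mathcal Z_u:=\mathcal S_u^0\ominus\bigoplus_c\mathcal S_c^0,$$

the latter for inner nodes only. These spaces depend only on the entries of $W$ on $I_u$. The inclusions above give

$$\mathcal U_u\perp\mathcal Z_u,\qquad\mathcal U_u+\mathcal Z_u\subseteq\bigoplus_c\mathcal U_c,\qquad\mathcal S=\bigoplus_{u\text{ inner}}\mathcal Z_u, \tag{2.5}$$

and the last sum is orthogonal. Each search direction will lie in a single space $\mathcal Z_u$.

The algorithm stores an *anchor* $\bar z$, a diagonal approximation $W$ of $D(\bar z)$, and a *pending displacement* $\pi_u\in\mathcal U_u$ at each non-root node. The current iterate is

$$z:=\bar z+y_h,\qquad\text{where}\quad y_j:=\sum_{1\le\operatorname{depth}(u)\le j}\pi_u\quad(0\le j\le h).$$

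The anchor need not be feasible, because its leaves are updated at different times. By the second relation in (2.5),

$$y_j|_u\in\mathcal U_u\qquad\text{whenever }j\le\operatorname{depth}(u). \tag{2.6}$$

Progress is measured by the merit function

$$\Phi:=\Psi(\bar z)+\nabla\Psi(\bar z)^Ty_h+16\sum_{j=1}^h\|y_j\|_W^2. \tag{2.7}$$

The term $j=h$ covers the linearization error. The other terms pay for passing displacements down the tree. Put

$$\ell(\Delta):=\nabla\Psi(\bar z)^T\Delta+32\sum_{j=1}^h\langle y_j,\Delta\rangle_W .$$

The *local gradient* $r_u\in\mathcal Z_u$ is defined by $\langle r_u,\Delta\rangle_W=\ell(\Delta)$ for all $\Delta\in\mathcal Z_u$.

### 2.4 The algorithm

Let $\alpha:=2^{-10}h^{-2}$.

A **predictor step** at an inner node $u$ takes $\Delta:=-\alpha r_u/\|r_u\|_W$ and adds $\Delta|_c$ to $\pi_c$ for each child $c$. It moves $z$ by $\Delta$.

A **corrector step** at $u$ corrects the stored data and leaves $z$ unchanged. It visits the non-root nodes $u'$ on the path from the root to $u$, in that order and including $u$.

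- At an inner node, it adds $\pi_{u'}|_c$ to $\pi_c$ for each child $c$ and sets $\pi_{u'}:=0$.
- At a leaf, it adds $\pi_{u'}$ to $\bar z$ and sets $\pi_{u'}:=0$. If the new anchor has $\bar t_i\ge13$ on this leaf, the stage ends. Otherwise $W$ is updated on this leaf.

The update of $W$ is the dyadic rule of [15]. Let $m:=\lceil\frac12\log_2\tau\rceil+1$. Let $D^{(l)}$ be the part of $D(\bar z)$ on the leaf after its $l$-th anchor update in the stage. If $2^m$ divides $l$, all entries of $W$ on the leaf are reset to those of $D^{(l)}$. Otherwise an entry is reset when its values in $D^{(l)}$ and $D^{(l-2^j)}$ differ by a factor larger than $1+\frac1{4m}$, for some $j\ge0$ such that $2^j$ divides $l$.

**Algorithm 1** Predictor-corrector IPA with local steps

> $(x,s):=(x^0,s^0)$, $k:=0$.
> **while** $\|xs-\omega\|>\varepsilon$ **do**
> &emsp; $(x^\circ,s^\circ):=(x,s)$, $v^+:=v^{k+1}$, $\beta:=\sigma_{k+1}/10$;
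> &emsp; $\bar z:=z^\circ$, $W:=D(\bar z)$, $\pi_u:=0$ for all $u$, $\nu:=1$;
> &emsp; **repeat**
> &emsp;&emsp; **if** $\|\pi_u\|_W>\alpha$ for some $u$, take a corrector step at $u$;
> &emsp;&emsp; **else if** $\|r_u\|_W>32h\alpha$ for some $u$, take a predictor step at $u$;
> &emsp;&emsp; **else** $\nu:=2\nu$;
> &emsp; **until** a corrector step ends the stage;
> &emsp; read $(x,s)$ from $z$; $k:=k+1$.
> **end while**

A *step* is one execution of the inner loop.

## 3 Analysis of the algorithm

Until Theorem 3.11, we fix a stage satisfying (2.3). The first lemma is a variant of the classical bound on Newton directions; compare [14] and [16, Theorem 1.1].

**Lemma 3.1.** *Let $x,s>0$, $\lambda,\mu\in[\frac14,\frac34]^n$ and $p\in\mathbb R^n$. Write $d_x:=\beta^{-1}\sqrt{s/x}\,\Delta x$ and $d_s:=\beta^{-1}\sqrt{x/s}\,\Delta s$. Then the system*

$$Q\Delta x+R\Delta s=0,\qquad\lambda d_x+\mu d_s=p$$

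*has a unique solution, and $\|d_x\|^2+\|d_s\|^2\le88(1+4\kappa)\|p\|^2$.*

*Proof.* Any solution satisfies $\lambda_i\mu_id_{x_i}d_{s_i}\le p_i^2/4$, so $d_{x_i}d_{s_i}\le4p_i^2$. Since $d_xd_s=\Delta x\Delta s/\beta^2$, inequality (2.1) bounds the total absolute value of the negative products by $4(1+4\kappa)\|p\|^2$. Hence

$$\frac{\|d_x\|^2+\|d_s\|^2}{16}\le\|p\|^2-2\sum_i\lambda_i\mu_id_{x_i}d_{s_i}\le\|p\|^2+\frac92(1+4\kappa)\|p\|^2 .$$

This proves the bound. Taking $p=0$ shows that the square system is nonsingular. □

**Lemma 3.2.** *Let $\bar z_i\in\mathcal N_i$, and suppose that $d:=D_i(\bar z_i)(z_i-\bar z_i)$ satisfies $\|d\|\le\frac14$. Then $x_i,s_i>0$. With $\bar\delta:=\delta_i(\bar z_i)$ and $\delta:=\delta_i(z_i)$, we have*

(i) *$|\delta|<1$ and $\psi(\delta)\le\psi(\bar\delta)+\bar\delta q_i^Td+3\|d\|^2$;*

(ii) *the logarithms of corresponding diagonal entries of $D_i(z_i)$ and $D_i(\bar z_i)$ differ by at most $3\|d\|$.*

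*Proof.* Put $\gamma:=\beta(1-|\bar\delta|)/\sqrt{\bar x_i\bar s_i}\le1$. Then $X:=x_i/\bar x_i=1+\gamma d_1$ and $Y:=s_i/\bar s_i=1+\gamma d_2$ are at least $\frac34$. The identity $2\sqrt{XY}=X+Y-(\sqrt X-\sqrt Y)^2$ gives

$$\rho:=\frac{\delta-\bar\delta}{1-|\bar\delta|}=q_i^Td-E,\qquad0\le E=\frac{\gamma(d_1-d_2)^2}{2(\sqrt X+\sqrt Y)^2}\le\frac{\|d\|^2}3 .$$

Since $\|q_i\|\le\sqrt{3/2}$, we get $|\rho|\le\frac43\|d\|\le\frac13$. Thus $|\delta|<1$, and $\psi''\le\frac94(1-|\bar\delta|)^{-2}$ between $\bar\delta$ and $\delta$. Taylor's formula yields

$$\psi(\delta)-\psi(\bar\delta)\le\bar\delta\rho+\tfrac98\rho^2\le\bar\delta q_i^Td+\tfrac13\|d\|^2+2\|d\|^2,$$

which proves (i). Part (ii) follows from

$$\Big|\log\frac{1-|\delta|}{1-|\bar\delta|}\Big|\le\tfrac32|\rho|\le2\|d\|,\qquad\tfrac12|\log X-\log Y|\le\tfrac23|d_1-d_2|\le\|d\|.\qquad\square$$

The next lemma shows that $\Psi$ has no approximately stationary point when $\nu$ is large. In a block near the boundary of $\mathcal N_i$, the error is absorbed into the coefficients $\lambda_i,\mu_i$ of Lemma 3.1. Only the remaining blocks contribute, and this produces the factor $\sqrt{1+4\kappa}$.

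**Lemma 3.3.** *Let $\bar z_i\in\mathcal N_i$ for all $i$. Suppose that $f\in\mathbb R^{3n}$ satisfies $\|f_i\|\le\frac18$ for all $i$, and*

$$\nabla\Psi(\bar z)^T\Delta+f^TD(\bar z)\Delta=0\qquad\text{for all }\Delta\in\mathcal S .$$

*Then $\nu\le24\sqrt{(1+4\kappa)n}\,\|f\|$.*

*Proof.* Let $\bar\delta_i:=\delta_i(\bar z_i)$ and $\mathcal J:=\{i:|\bar\delta_i|\ge\frac12\}$. Put $\tilde q_i:=q_i+f_i/\bar\delta_i$ for $i\in\mathcal J$, and $\tilde q_i:=q_i$ otherwise. The first two entries of $\tilde q_i$ lie in $[\frac14,\frac34]$, and the third has absolute value at most $\frac54$.

By Lemma 3.1 at $(\bar x,\bar s)$, there is $\Delta\in\mathcal S$ with all $\Delta t_i=1$ such that $\hat d_i:=(d_{x_i},d_{s_i},1)^T$ satisfies $\tilde q_i^T\hat d_i=0$ for every $i$. Moreover,

$$\|\hat d\|^2\le88(1+4\kappa)\tfrac{25}{16}n+n\le144(1+4\kappa)n .$$

We have $D_i(\bar z_i)\Delta_i=\hat d_i/(1-|\bar\delta_i|)$. Hence the hypothesis and (2.4) give

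$$\nu=\sum_{i=1}^n\frac{(\bar\delta_iq_i+f_i)^T\hat d_i}{1-|\bar\delta_i|}=\sum_{i\notin\mathcal J}\frac{f_i^T\hat d_i}{1-|\bar\delta_i|}\le2\|f\|\,\|\hat d\| .\qquad\square$$

We call a state of the algorithm *admissible* if

- (A1) $\bar z_i\in\mathcal N_i$ for all $i$, and $\frac12D(\bar z)\le W\le2D(\bar z)$;
- (A2) $\pi_u\in\mathcal U_u$ for all $u$, and $z\in z^\circ+\mathcal S$;
- (A3) $\|(z-\bar z)|_u\|_W\le2^{-9}$ for every leaf $u$;
- (A4) $\Phi\le0$.

The initial state of a stage is admissible, since all $\delta_i(z_i^\circ)$ vanish. By (A2), the copies $t_i$ in $z$ have a common value $t$.

**Lemma 3.4.** *In an admissible state, $(x,s)\in\mathcal F^+$ and $|\delta_i(z_i)|<1$ for all $i$. Moreover, $0\le t\le13+\frac14$ and $\Phi\ge-14\nu$.*

*Proof.* By (A1) and (A3), $D(\bar z)(z-\bar z)$ has norm at most $2^{-8}$ on each leaf. So Lemma 3.2 applies to every block and gives the first assertions. The third entry of $D_1(\bar z_1)$ is at least $1$, so $t\le\bar t_1+2^{-8}$. Summing Lemma 3.2(i) and using (2.4), we obtain

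$$-\nu t\le\Psi(z)\le\Psi(\bar z)+\nabla\Psi(\bar z)^Ty_h+12\|y_h\|_W^2\le\Phi\le0 .$$

This gives $t\ge0$ and $\Phi\ge-14\nu$. □

### 3.1 The corrector step

**Lemma 3.5.** *The dyadic rule maintains $\frac12D(\bar z)\le W\le2D(\bar z)$. Suppose that the first $l$ updates of $W$ on a leaf are made from admissible states and reset $n_1,\dots,n_l$ entries. Then $\sqrt{n_1}+\dots+\sqrt{n_l}=O(m^2l)$.*

*Proof.* Consider an entry at time $l$ that was last reset at time $l'<l$, counting initialization as time $0$. No multiple of $2^m$ lies in $(l',l]$. Hence $[l',l]$ splits into at most $2m$ intervals $[l''-2^j,l'']$ with $j<m$ and $2^j\mid l''$. The entry was not reset at any of these times $l''$. The corresponding entry of $D$ has therefore changed by a factor of at most $(1+\frac1{4m})^{2m}<2$.

By Lemma 3.2(ii), one update changes the vector of logarithms of the diagonal of $D$ by at most $3\sqrt3\cdot2^{-8}<1$ in norm. Since $\log(1+\frac1{4m})\ge\frac1{8m}$, a test over $2^j$ updates selects at most $64m^24^j$ entries. A full reset involves at most $3\tau\le3\cdot4^m$ entries.

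Thus an update resets $O(m^24^j)$ entries, where $j\le m$ is largest such that $2^j$ divides its number. Each value of $j$ occurs at most $l/2^j$ times. Summing over $j$ proves the claim. □

**Lemma 3.6.** *Suppose that Algorithm 1 takes a corrector step from an admissible state and the stage does not end. Then the new state is admissible, and $\Phi$ decreases by at least $2\alpha^2$.*

*Proof.* Let $u_1,\dots,u_d=u$ be the visited nodes. Put $g_j:=y_j|_{u_j}$, evaluated before the step, and $g_0:=0$. Norms refer to the matrix $W$ before the step.

When $u_j$ is visited, its ancestors hold no pending displacement, so $\pi_{u_j}=g_j$. The visit sets $y_j|_{u_j}$ to zero. It changes neither the rest of $y_j$ nor any other $y_{j'}$. So the last sum in (2.7) decreases by $16\sum_j\|g_j\|_W^2$.

If $u$ is a leaf, the first two terms of (2.7) also change. By Lemma 3.2(i), they increase by at most $3\|D(\bar z)g_h\|^2\le12\|g_h\|_W^2$. Afterwards all $y_j$ vanish on $I_u$, so the update of $W$ does not affect $\Phi$.

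Before the step, $\pi_u=g_d-g_{d-1}|_u$. Hence the decrease of $\Phi$ is at least

$$4\big(\|g_{d-1}\|_W^2+\|g_d\|_W^2\big)\ge2\|\pi_u\|_W^2>2\alpha^2 .$$

This also gives (A4). Condition (A1) follows from Lemmas 3.4 and 3.5, since a new anchor has $\bar t_i<13$.

By (2.5), the visits preserve $\pi_c\in\mathcal U_c$. An update of $W$ can change $\mathcal U_{u'}$ only for nodes on the visited path, and there $\pi_{u'}=0$. As $z$ is unchanged, (A2) holds. Finally, on each leaf either $\bar z$ and $W$ are unchanged or $z-\bar z$ becomes zero. This gives (A3). □

### 3.2 The predictor step

**Lemma 3.7.** *Suppose that Algorithm 1 takes a predictor step from an admissible state. Then the new state is admissible, and $\Phi$ decreases by at least $16\alpha^2$.*

*Proof.* Let the step be taken at a node $u$ of depth $d$. It adds $\Delta\in\mathcal Z_u$ to $y_j$ for every $j>d$. For $j\le d$, relations (2.5) and (2.6) give $\langle y_j,\Delta\rangle_W=0$. So the change in $\Phi$ equals

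$$\ell(\Delta)+16(h-d)\alpha^2=-\alpha\|r_u\|_W+16(h-d)\alpha^2\le-16h\alpha^2 .$$

Condition (A1) is unaffected, and (A2) follows from (2.5). Before the step, all pending displacements have norm at most $\alpha$. After it, $z-\bar z$ therefore has norm at most $(h+1)\alpha\le2^{-9}$ on each leaf. □

**Lemma 3.8.** *Suppose that Algorithm 1 doubles $\nu$ in an admissible state. Then $\nu\le3\sqrt{(1+4\kappa)nN}$ before the doubling. The new state is admissible, and $\Phi$ does not increase.*

*Proof.* Put $y:=32\sum_jy_j-\sum_ur_u$. By the orthogonal decomposition in (2.5),

$$\nabla\Psi(\bar z)^T\Delta+\langle y,\Delta\rangle_W=0\qquad\text{for all }\Delta\in\mathcal S .$$

Neither test of the inner loop succeeded. Each leaf meets the supports of at most $h$ pending displacements and at most $h$ local gradients. Hence, on every leaf $u$,

$$\|y|_u\|_W\le32h\cdot h\alpha+h\cdot32h\alpha=\tfrac1{16}.$$

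By (A1), $f:=D(\bar z)^{-1}W^2y$ has norm at most $\frac18$ on each leaf. In particular $\|f_i\|\le\frac18$ and $\|f\|\le\sqrt N/8$. Lemma 3.3 now gives the bound on $\nu$.

The doubling changes $\Phi$ by $-\nu t$, which is nonpositive by Lemma 3.4. It does not affect (A1)–(A3). □

### 3.3 Iteration bound and arithmetic complexity

**Lemma 3.9.** *A stage ends after $O(h^4\sqrt{(1+\kappa)nN})$ steps. It returns $(x,s)\in\mathcal F^+$ with $\|\sqrt{xs}-v^+\|_\infty\le\frac54\beta$.*

*Proof.* By Lemmas 3.6–3.8, every step starts from an admissible state, and $\nu$ never exceeds $\bar\nu:=6\sqrt{(1+4\kappa)nN}$. The merit function starts at $0$, never increases, and stays at least $-14\bar\nu$. So there are at most $7\bar\nu/\alpha^2+1$ predictor and corrector steps, and at most $\log_2\bar\nu$ doublings.

The last step does not change $z$, so Lemma 3.4 applies to the output. There $13\le t\le13+\frac14$, and

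$$\big|\sqrt{x_is_i}-v_i^+\big|=\beta\,|\delta_i(z_i)+a_i(t-13)|\le\tfrac54\beta .\qquad\square$$

**Lemma 3.10.** *A stage with $M$ steps can be carried out in $O(Mhm^2\tau^2+hN\tau^{5/2})$ operations.*

*Proof.* *Coordinates.* By induction and the rank condition of Lemma 2.2, the map $\Delta\mapsto\xi_u$ is surjective on $\mathcal S_u$. Its kernel there is $\mathcal S_u^0$, so $\xi_u$ is a coordinate vector for $\mathcal U_u$. We store $\pi_u$ in these coordinates.

Let $G_u$ be the Gram matrix of $\langle\cdot,\cdot\rangle_W$ in these coordinates. At a leaf it is the corresponding part of $W^2$. At an inner node we store the inverse of

$$K_u:=\begin{pmatrix}\Gamma_u&B_u^T&C_u^T\\B_u&0&0\\C_u&0&0\end{pmatrix},\qquad\Gamma_u:=\operatorname{diag}(G_c)_c .$$

This matrix has order $O(\tau)$. It is nonsingular because $\Gamma_u$ is positive definite and $\binom{B_u}{C_u}$ has full row rank.

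The element of $\mathcal U_u$ with coordinates $\xi$ is the shortest element of $\mathcal S_u$ with $\xi_u=\xi$. By (2.5), its coordinates $\eta$ in $\bigoplus_c\mathcal U_c$ minimize $\eta^T\Gamma_u\eta$ subject to $B_u\eta=\xi$ and $C_u\eta=0$. The optimality conditions give

$$\eta=E_u\xi,\qquad E_u:=(K_u^{-1})_{12},\qquad G_u=-(K_u^{-1})_{22}. \tag{3.1}$$

All these matrices are initialized from the leaves upwards in $O(hN\tau^{5/2})$ operations. A visit to one node costs $O(\tau^2)$. The final point $z$ is read off by passing all displacements down, at cost $O(hN\tau^2)$.

*Local gradients.* We have $32\sum_jy_j=\sum_u\theta_u\pi_u$, where $\theta_u:=32(h+1-\operatorname{depth}(u))$. At each non-root node we store

$$\varphi_u:=\theta_uG_u\pi_u+\begin{cases}\nabla\Psi(\bar z)|_u&\text{if $u$ is a leaf},\\E_u^T(\varphi_c)_c&\text{otherwise}.\end{cases}$$

By induction, $\varphi_u$ represents on $\mathcal U_u$ the part of $\ell$ that comes from $\nabla\Psi(\bar z)$ and from the displacements in the subtree of $u$. Displacements that are not strictly below $u$ are orthogonal to $\mathcal Z_u$, by (2.5) or by disjointness of supports. In coordinates, $\mathcal Z_u$ is $\{\eta:B_u\eta=0,\ C_u\eta=0\}$. Hence $r_u$ has coordinates $(K_u^{-1})_{11}(\varphi_c)_c$.

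A step changes the stored data only on one path from the root and at the children of its nodes. For a doubling, this is the path to the leaf containing index $1$. We recompute $\varphi_u$, $r_u$ and the tested norms at these nodes from the bottom up, at cost $O(h\tau^2)$. The nodes that pass each test are kept in linked lists.

*Changes of $W$.* Resetting $p\le3\tau$ entries changes the Gram matrix of a leaf by a matrix of rank at most $p$. Suppose that $K_u$ changes by $XY^T$, where $X$ and $Y$ have $p$ columns. By the Woodbury identity, $K_u^{-1}$ changes by

$$-(K_u^{-1}X)\,(I+Y^TK_u^{-1}X)^{-1}\,(Y^TK_u^{-1}).$$

Splitting the factors into $p\times p$ blocks, we compute this in $O((\tau/p)^2p^{5/2})=O(\tau^2\sqrt p)$ operations. By (3.1), the change in $G_u$ is again available as a product of two factors with $p$ columns. We can therefore continue to the root, at total cost $O(h\tau^2\sqrt p)$. By Lemma 3.5, applied to each leaf, all these updates together cost $O(Mhm^2\tau^2)$. □

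**Theorem 3.11.** *Let $(Q,R)$ be a $P_*(\kappa)$-pair, given with a decomposition of width $\tau$, height $h$ and $N$ leaves. Let $\omega\ge0$, $(x^0,s^0)\in\mathcal F^+$ and $\varepsilon>0$, and define $L$ by (1.2). Then Algorithm 1, which does not use $\kappa$, returns a strictly feasible $\varepsilon$-solution of (1.1) after*

$$O\big(h^4\sqrt{(1+\kappa)nN}\;L\big)$$

*steps. Moreover:*

(i) *If the decomposition is balanced, the total number of operations is*

$$O\big(\sqrt{1+\kappa}\;n\,\tau^{3/2}\,L\,\log^8 2n\big).$$

(ii) *For an arbitrary $P_*(\kappa)$-pair with the trivial decomposition, the algorithm takes $O(\sqrt{(1+\kappa)n}\,L)$ steps and $O(\sqrt{1+\kappa}\,n^{5/2}L\log^22n)$ operations.*

*Proof.* We claim that after $k$ stages,

$$(x,s)\in\mathcal F^+,\qquad\|\sqrt{xs}-v^k\|_\infty\le\sigma_k/8. \tag{3.2}$$

This holds for $k=0$. Assume it for $k$, and let $\beta=\sigma_{k+1}/10$. We have $\sigma_k\le2\sigma_{k+1}$, and (2.2) gives $\|v^{k+1}-v^k\|_\infty\le|\sigma_{k+1}-\sigma_k|\le\sigma_{k+1}$. Therefore

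$$\min v^\circ\ge\tfrac78\sigma_k\ge\tfrac7{16}\sigma_{k+1}\ge2\beta,\qquad\min v^+\ge10\beta,\qquad\|v^+-v^\circ\|_\infty\le\tfrac54\sigma_{k+1}\le13\beta .$$

So (2.3) holds, and Lemma 3.9 proves (3.2) for $k+1$.

For $k>k_1$ we have $\sigma_k<2^{k_1+1-k}\sqrt\Omega\le\sqrt\Omega$. By (2.2) and (3.2),

$$|\sqrt{x_is_i}-\sqrt{\omega_i}|\le\tfrac98\sigma_k,\qquad\sqrt{x_is_i}+\sqrt{\omega_i}\le\tfrac{17}8\sqrt\Omega .$$

Hence $\|xs-\omega\|\le6\sqrt n\,\Omega\,2^{k_1-k}$. Since $k_1=O(L)$, the algorithm stops after $O(L)$ stages. Lemma 3.9 gives the number of steps.

By Lemmas 2.2 and 3.10, the number of operations is

$$O\Big(\big(h^5m^2\tau^2\sqrt{(1+\kappa)nN}+hN\tau^{5/2}\big)L\Big).$$

For (i), substitute $N=O(hn/\tau)$ and $h,m=O(\log2n)$. For (ii), substitute $N=h=1$ and $\tau=n$. □

## 4 Problem classes of small width

We now construct balanced decompositions for two classes. The results are worst-case bounds with unoptimized constants, and we report no numerical tests.

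**Problem 1 (sparse plus low rank).** Let $[Q\ R]=A+UV^T$, where $U$ and $V$ are given and have $r\ge0$ columns. Say that a row *meets* index $i$ if $A$ has a nonzero entry in that row in the column of $x_i$ or $s_i$. Join two rows by an edge if they meet a common index.

Suppose that this graph is given with a binary tree decomposition of depth $O(\log2n)$ and bags of size at most $p$. By [3], treewidth $w$ allows $p=3(w+1)$. We may assume $p+r\le n$, since otherwise the trivial decomposition suffices.

The rows meeting an index form a clique, so they lie in one bag. Assign the index to that bag, and attach the indices of each bag to it by a balanced binary tree. This gives a binary tree of height $O(\log2n)$. At each node, at most $p$ rows *cross*, that is, meet both an index below the node and an index elsewhere.

Delete the subtrees without indices. Contract each maximal subtree with at most $p+r$ indices to a leaf, and insert one or more unary nodes above each leaf to equalize the depths. Each level has at most $n/(p+r)$ nodes with more than $p+r$ indices, so $N=O(hn/(p+r))$.

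Let $\zeta_u$ consist of three parts:

- the partial sums over $I_u$ of the crossing rows of $A(\Delta x,\Delta s)$;
- the partial sum over $I_u$ of $V^T(\Delta x,\Delta s)$;
- a copy of a vector $y\in\mathbb R^r$.

The equations add up the partial sums, identify the copies of $y$, and set $y=V^T(\Delta x,\Delta s)$ at the root. Each row of $A(\Delta x,\Delta s)+Uy=0$ is imposed at the lowest inner node containing all the indices that it meets, or at the root if it meets none.

A row that meets some index and is imposed at a binary node crosses its children, so there are at most $p$ such rows. The rows of $[Q\ R]$ are independent by Lemma 3.1. Hence $O(p+r)$ rows are imposed at the parent of a leaf, and at most $r$ rows meet no index. The width is therefore $O(p+r)$, and Theorem 3.11 gives

$$\widetilde O\big(\sqrt{1+\kappa}\;n\,(p+r)^{3/2}L\big)$$

operations from any strictly feasible point. For the tridiagonal Problem 1 of [5], this is $\widetilde O(nL)$.

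**Problem 2 (LO and weighted centering [1]).** Let $A$ have $n$ columns and full row rank, and consider

$$Ax=b,\qquad A^Ty+s=c,\qquad xs=\omega,\qquad(x,s)\ge0 .$$

The feasible directions $(\Delta x,\Delta s)$ form an $n$-dimensional space on which $\Delta x^T\Delta s=0$. So this is a $P_*(0)$-WHLCP.

Join two rows of $A$ when they have nonzero entries in a common column, and suppose that a tree decomposition as in Problem 1 is given. Use the same tree with $r=0$. Besides the partial sums of $A\Delta x$, let each inner node carry copies of $\Delta y_j$ for its crossing rows. The parent of a leaf carries $\Delta y_j$ for all $O(p)$ rows meeting the leaf, and imposes $\Delta s_i+(A^T\Delta y)_i=0$ for its indices. Each inner node equates the copies of the same multiplier held by itself and its children.

The width is $O(p)$, and $Q,R$ need not be formed. From a strictly feasible primal-dual point, Algorithm 1 therefore finds an $\varepsilon$-solution in $\widetilde O(np^{3/2}L)$ operations for every $\omega\ge0$. The choice $\omega=0$ is LO.
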